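# Optimizing Beyond the Data: Near-Optimal Black-Box Optimization by Regression and Conditional Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are attractive for design optimization because they know which designs are valid. However, a good design is unlike the training data. Existing guarantees for reward-directed diffusion pay for this through a distribution-shift coefficient that is controlled only in special models. We remove this coefficient for arbitrary data distributions when the reward has a Gaussian-process prior.

Our method pseudo-labels each unlabeled design with a reward function that suits it, and refines these labels by least-squares regression. A conditional diffusion model then maps reward functions to designs. We prove that polynomially many regressions, each of inverse-polynomial accuracy on its own training distribution, attain the best reward compatible with the data distribution up to any additive error. With one selection step, the method competes with the global maximum over all but a small fraction of the valid designs. The reward can be of order $\sqrt d$ in feature dimension $d$, whereas the best of $n$ training designs earns at most $\sqrt{2\log n}$.

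The core of the analysis is an error-tolerant polynomial reduction from optimal transport with a Gaussian marginal to regression. We also show that no guidance method using subexponentially many calls to a standard denoiser can guarantee more than 99% of the same benchmark.

## 1 Introduction

Diffusion models are now a common tool for proposing images, molecules and control sequences. In *data-driven black-box optimization*, one has many unlabeled valid designs and a few designs labeled by an unknown reward. The task is to produce a new valid design with high reward.

Li, Yuan, Huang, Ni, Ye, Chen and Wang (2024) cast this task as conditional sampling. They pseudo-label the data with a predicted reward, train a conditional diffusion model, and condition on a large value. Their sub-optimality bound multiplies the training error by a distribution-shift coefficient. They bound this coefficient for Gaussian data on a subspace with a linear reward, and leave it unevaluated in general.

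The difficulty is that a reward $t$ standard deviations above the mean may occur with probability $e^{-t^2/2}$. A small training loss says nothing about such an event. Yet this is the regime in which generating designs could greatly outperform screening the dataset. We therefore ask:

<center><i>Can models that are accurate only on their training distributions generate valid designs of exponentially rare reward?<br>Can these designs be near-optimal for arbitrary data?</i></center>

**Our Approach.** We condition on the whole estimated reward function, encoded as a standard Gaussian vector. A design can be extremely rare for one reward and still be typical once the reward is averaged out. We pseudo-label the designs with reward vectors that are Gaussian overall, so the query at generation time is in distribution. Finding the best such labels is a high-dimensional optimal transport problem, which we solve by regression.

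**Contributions.**

1. We reduce optimal transport between a Gaussian and any bounded distribution to polynomially many regressions with in-distribution $L^2$ error (Theorem 2). The regressors need not be smooth, monotone or gradient fields. The main tool is a local-to-global inequality for transport maps (Theorem 3).
2. We obtain near-optimal valid designs with no distribution-shift term (Theorems 1, 4 and 5). This holds for every data distribution, every bounded Gaussian-process kernel and every number of real-valued labels. Theorem 6 treats preferences.
3. We prove that guidance of a standard pretrained model cannot match this guarantee, even with exponentially small denoising error (Theorem 7).

To our knowledge, these are the first guarantees of this kind without structural assumptions on the data. They have three limitations. They average over the reward prior, they assume accurate regression just as sampling theory assumes accurate scores, and the polynomials have very large degree. We report no experiments.

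## 2 Related Work

### 2.1 Guided Diffusion Models

Fu et al. (2024) give statistical rates for conditional diffusion, again with a shift coefficient for reward-directed generation. Guo et al. (2024) analyze gradient guidance for linear score models. Exact scores permit sampling from linear tilts (Moitra, Risteski and Rohatgi, 2026), but strong tilts use the score far from the data.

### 2.2 Theory of Diffusion Models and Transport

Sampling from an arbitrary distribution reduces to $L^2$ score estimation (Chen et al., 2023; Chen, Chewi, Daskalakis and Rakhlin, 2026). Theorem 2 is an analogous reduction for optimal transport. The usual diffusion flow is not optimal in general (Lavenant and Santambrogio, 2022).

Earlier iterative methods include those of Angenent, Haker and Tannenbaum (2003), diffusion Schrödinger bridges (De Bortoli et al., 2021), and $c$-rectified flow (Q. Liu, 2022). Sinkhorn's algorithm converges at a polynomial rate with exact updates (Léger, 2021). Other methods optimize over convex potentials (Makkuva et al., 2020) or exploit product structure (Beigi et al., 2025). We know of no earlier polynomial bound on the true transport gap that allows both arbitrary targets and arbitrary small regression errors.

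The closest work is by Conforti, Lacker and Pal (2023). Our label update is a one-sided discretization of their projected Langevin dynamics. Their convergence rate requires strong entropic regularization and convexity-type conditions on both marginals. We need weak regularization and an arbitrary second marginal. Our use of the trace–determinant inequality with the Monge–Ampère equation follows McCann (1997) and Cordero-Erausquin (2002).

### 2.3 Black-Box Optimization

Inverse models for offline optimization appear in Kumar and Levine (2020) and Krishnamoorthy et al. (2023). Kuba et al. (2024) obtain extrapolation from a graphical decomposition of the reward. Our first benchmark is Fernique's fixed-law functional, recently studied by J. Liu (2025) and Liu and Zadik (2026). Our lower bound adapts the hidden random codebook of Xun and Price (2026).

## 3 Problem Setup

Unlabeled designs are i.i.d. from an arbitrary distribution $P_x$ on $\mathbb R^D$. Its support $\mathcal X$ is the set of valid designs. We write $\gamma=\mathsf N(0,I_d)$ and let $\mathbb B$ be the unit ball of $\mathbb R^d$. The Euclidean or Frobenius norm is $|\cdot|$, and $\|U\|=(\mathbb E|U|^2)^{1/2}$.

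**Assumption 1.** The reward $f^*$ is a jointly measurable centered Gaussian process with a known kernel satisfying $\mathcal K(x,x)\le1$. It is independent of the designs in both datasets.

Each type of label yields a feature map $\phi:\mathbb R^D\to\mathbb B$ and a *seed* $\hat\theta\sim\gamma$.

- **Real-valued reward.** We observe $y_i=f^*(x_i)+\mathsf N(0,\sigma^2)$ for $i\le n_2$, with independent noise and $\sigma>0$. We condition on the $x_i$. Let $\Gamma=(\mathcal K(x_i,x_j))_{ij}+\sigma^2I$ and set
$$d=n_2,\qquad \hat\theta=\Gamma^{-1/2}y,\qquad \phi(x)=\Gamma^{-1/2}(\mathcal K(x_i,x))_{i\le n_2}.$$
Gaussian conditioning gives $|\phi(x)|^2\le\mathcal K(x,x)$ and
$$\mathbb E[f^*(x)\mid y]=\langle\hat\theta,\phi(x)\rangle.\tag{1}$$

- **Human preference.** Here we take $f^*=\langle\theta^*,\phi(\cdot)\rangle$ for a known $\phi$ and $\theta^*\sim\gamma$. We observe $n_2$ Bradley–Terry comparisons between independent draws from $P_x$, so $x$ beats $x'$ with probability $1/(1+e^{f^*(x')-f^*(x)})$. The seed is a draw from the posterior of $\theta^*$, which is strongly log-concave. Its marginal law is $\gamma$.

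For a law $\mu$ on $\mathbb R^d$ and a law $Q$ on designs, define
$$\mathcal F(\mu)=\sup\{\mathbb E\langle\theta,X\rangle:\theta\sim\gamma,\ X\sim\mu\},\qquad \mathsf{Opt}(Q)=\mathcal F(\phi_\#Q).$$
The supremum is over couplings. By (1), $\mathsf{Opt}(Q)$ is the best expected reward of any method whose output has law $Q$. In the preference setting, this includes methods that know $\theta^*$.

Our second benchmark is the global maximum after an adversary removes a fraction $\alpha\in(0,1)$ of the designs:
$$\mathsf{Max}_\alpha=\inf_{A\subseteq\mathcal X:\ P_x(A)\ge1-\alpha}\ \mathbb E\sup_{x\in A}\langle\theta,\phi(x)\rangle .$$

## 4 Reward-Directed Generation via Learned Pseudo-Labels

### 4.1 Meta Algorithm

For a target accuracy $\rho\in(0,1]$, set
$$v=\frac{\rho}{40\sqrt d},\quad \beta_0=\frac{\sqrt d}{v^2},\quad b=\frac1{16}\Big(\frac v{\beta_0}\Big)^{18},\quad a=\frac b{\beta_0},\quad c=\sqrt{1-a^2},\quad N=\Big\lceil\frac1{a^2b}\Big\rceil .\tag{2}$$
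Both $N$ and $1/b$ are polynomial in $d/\rho$.

**Algorithm 1.**

1. **Reward learning.** Compute $\phi$ and $\hat\theta$.
2. **Pseudo-labeling.** Give each design $x$, with $X=\phi(x)$, an independent label $\theta_0\sim\gamma$. For $k=0,\dots,N-1$, using fresh standard Gaussians $z_k,z_k'$:
   - set $w_k=c\theta_k+az_k$;
   - fit $\hat m_k:\mathbb R^d\to\mathbb B$ by least-squares regression of $X$ on $w_k$;
   - set $\theta_{k+1}=cw_k+a\big[b(X-\hat m_k(w_k))+z_k'\big]$.

   The final label is $w=w_J$, where $J$ is independent and uniform on $\{0,\dots,N-1\}$.
3. **Conditional score matching.** Train a conditional diffusion model $\hat P(\cdot\mid w)$ on the pairs $(w,x)$.
4. **Conditioned generation.** Return $\hat x\sim\hat P(\cdot\mid\hat\theta)$.

Each fit uses a fresh batch of designs, passed through the earlier rounds. No fit uses $\hat\theta$.

### 4.2 Training Errors

We condition on the fitted models, and let $(x,\theta_k,w_k,w)$ describe a fresh design. Put $m_k(w_k)=\mathbb E[X\mid w_k]$.

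**Assumption 2.** For every $k<N$, $\|\hat m_k(w_k)-m_k(w_k)\|\le b$.

The square of this error is the excess risk of the $k$th regression. For empirical risk minimization over a finite class $\mathcal M$ with batch size $n$, Hoeffding's inequality bounds it by the approximation error plus $O(\sqrt{\log(N|\mathcal M|/\delta)/n})$. This holds in all rounds with probability $1-\delta$. Polynomially many unlabeled designs therefore suffice if $\log|\mathcal M|$ is polynomial and $\mathcal M$ approximates the targets $m_k$. These targets depend on the earlier fits.

To measure generation error, fix a lower semicontinuous metric $\varrho\le1$ on designs with $|\phi(x)-\phi(x')|\le2\varrho(x,x')$. Let $W_\varrho$ be its transport distance, and set
$$\epsilon_{\rm gen}=\mathbb E_w\,W_\varrho\big(\hat P(\cdot\mid w),\operatorname{Law}(x\mid w)\big).$$
The discrete metric gives total variation. For Lipschitz $\phi$, a truncated Euclidean metric gives the bounded-Lipschitz error controlled by diffusion sampling theory. Like the regression errors, $\epsilon_{\rm gen}$ is averaged over the training distribution.

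## 5 Statistical Analysis

From here on, Assumptions 1 and 2 are in force. We allow the algorithm to be run on designs from any law $Q$, the default being $Q=P_x$.

### 5.1 Sample Fidelity

**Theorem 1 (Fidelity).** We have $\mathrm{KL}(\operatorname{Law}(w)\,\|\,\gamma)\le v^4/2$. Moreover, $\hat x$ and an ideal design $x^\circ\sim Q$ can be jointly generated from $\hat\theta$ and fresh randomness so that
$$\mathbb E\,\varrho(\hat x,x^\circ)\le\epsilon_{\rm gen}+v^2.$$

The proof is in Appendix B. By Markov's inequality, the output is close to $\mathcal X$ for most realizations of the labels. An off-support penalty bounded by $H\varrho(x,\mathcal X)$ costs at most $H(\epsilon_{\rm gen}+v^2)$.

### 5.2 Sub-Optimality Decomposition

**Proposition 1.** With $x^\circ$ as in Theorem 1,
$$\mathsf{Opt}(Q)-\mathbb Ef^*(\hat x)\le\underbrace{\mathbb E[\langle\hat\theta,\phi(x^\circ)\rangle-f^*(x^\circ)]}_{\mathcal E_1:\ \text{reward learning}}+\underbrace{\mathsf{Opt}(Q)-\mathbb E\langle w,X\rangle}_{\mathcal E_2:\ \text{pseudo-labeling}}+\underbrace{2\sqrt{d\,\epsilon_{\rm gen}}+5v\sqrt d}_{\mathcal E_3:\ \text{generation}}.$$

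The proof is also in Appendix B. The main work is to bound $\mathcal E_2$.

## 6 Optimization Theory

### 6.1 Optimality of the Pseudo-Labels

**Theorem 2 (Optimal Transport by Regression).** Let $X$ have any law $\mu$ on $\mathbb B$. Under Assumption 2, Step 2 of Algorithm 1 produces a label $w$ with
$$\mathrm{KL}(\operatorname{Law}(w)\,\|\,\gamma)\le v^4/2,\qquad \mathbb E\langle w,X\rangle\ge\mathcal F(\mu)-35v\sqrt d .$$
Furthermore, let $\nabla\psi$ be the optimal transport map from $\gamma$ to $\mu$. There is $\theta\sim\gamma$ with $\|\theta-w\|\le v^2$ and $\mathbb E|X-\nabla\psi(\theta)|\le4d^{1/4}\sqrt\rho$.

An entropy calculation shows that, in most rounds, the regression function has a nearly positive semidefinite Jacobian *on average*. Optimal maps are gradients of *globally* convex functions. We cannot pass from one statement to the other by integrating along segments, because segments between typical points cross regions of exponentially small Gaussian mass. The next theorem closes this gap. Let $\mathbb S_+$ be the cone of symmetric positive semidefinite matrices.

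**Theorem 3 (Local-to-Global Inequality).** Let $\theta\sim\gamma$, and let $g:\mathbb R^d\to\mathbb R^d$ be smooth with $\|g(\theta)\|\le B$ and $\|\nabla g(\theta)\|\le B$. Then
$$\mathcal F(g_\#\gamma)-\mathbb E\langle\theta,g(\theta)\rangle\le9\sqrt d\,B^{8/9}\,\big\|\operatorname{dist}(\nabla g(\theta),\mathbb S_+)\big\|^{1/9}.$$

Both theorems are proved in Appendix C.

### 6.2 Results under Real-Valued Reward

**Theorem 4 (Near-Optimal Generation).** For every $P_x$, every kernel as in Assumption 1, and every number $d=n_2$ of real-valued labels,
$$\mathbb Ef^*(\hat x)\ge\mathsf{Opt}(P_x)-\rho-2\sqrt{d\,\epsilon_{\rm gen}}.$$

This follows from Proposition 1 and Theorem 2, because $\mathcal E_1=0$ by (1).

**Implications and Discussions.**

1). The bound has no coverage or distribution-shift coefficient. The reward may be nonconvex, and $\mathcal X$ may be curved, disconnected or discrete.

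2). Suppose $\phi_\#P_x$ is uniform on an orbit of a compact group of orthogonal maps, such as the scaled hypercube or the scaled permutation matrices. With symmetric tie-breaking, the maximizer of $\langle\theta,\cdot\rangle$ is uniform on the orbit. Hence $\mathsf{Opt}(P_x)$ is the expected global maximum over that orbit.

3). For features uniform on $\{\pm d^{-1/2}\}^d$, this maximum is $\sqrt{2d/\pi}$. Screening $n_1$ unlabeled designs earns at most $\sqrt{2\log n_1}$, so it needs $e^{\Omega(d)}$ designs to compete.

### 6.3 Extension to the Global Optimum

For general data, the best designs may lie in a minority component. We handle this by selection. Run Step 2, split fresh pseudo-labeled pairs into groups of $K$, and keep from each group the design with the largest $\langle w,\phi(x)\rangle$. Its law $Q$ satisfies $Q\le KP_x$. Then run Algorithm 1 on $Q$.

**Theorem 5.** Suppose the labels are real-valued and Assumption 2 holds in both runs. For every $\alpha\in(0,1)$,
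$$\mathbb Ef^*(\hat x)\ge\mathsf{Max}_\alpha-2\sqrt{2\log K}-\sqrt d\,e^{-\alpha K}-(K+1)\rho-2\sqrt{d\,\epsilon_{\rm gen}}.$$

The proof is in Appendix D. For inverse-polynomial $\alpha$, polynomial resources bring the total loss to $O(\sqrt{\log d})$. The method then attains $(1-o(1))\mathsf{Max}_\alpha$ whenever $\mathsf{Max}_\alpha\gg\sqrt{\log d}$.

The trimming reflects what the data can reveal. If $P_x(A)\ge1-\alpha$, replacing $P_x$ by $P_x(\cdot\mid A)$ changes the law of $n_1$ samples by at most $n_1\alpha$ in total variation. It changes the excess risk of each first-run regressor by at most $8\alpha$. For a single fixed reward, $A$ could omit its top $\alpha$-quantile, which is why we average over rewards.

### 6.4 Results under Human Preference

**Theorem 6.** Under preference labels, Theorem 4 holds with an additional loss of $5d/\sqrt{n_2}$. Theorem 5 holds with an additional loss of $5d\sqrt{K/n_2}$.

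The proof is in Appendix D. Here the benchmarks refer to the true reward, and no eigenvalue condition is imposed on the features.

### 6.5 Limits of Guidance

Algorithm 1 learns how the designs are noised. One cannot replace this step by guidance of a standard model.

**Theorem 7.** There is $c_0>0$ with the following property. For all large even $d$, there are a random law $\mu$ on $\mathbb B$ and random denoisers $(\tilde m_s)_{s\ge0}$ such that:

- For every $s$, with $X\sim\mu$ and $U=sX+Z$ for an independent $Z\sim\gamma$, we have $\mathbb E|\tilde m_s(U)-\mathbb E[X\mid U,\mu]|^2\le e^{-c_0d}$.
- Suppose an algorithm sees an independent $\theta\sim\gamma$, makes at most $e^{c_0d}$ adaptive denoiser queries, and returns $\hat x\in\mathbb B$ with $\mathbb E\operatorname{dist}(\hat x,\operatorname{supp}\mu)=o(1)$. Then $\mathbb E\langle\theta,\hat x\rangle\le0.99\,\mathbb E\mathcal F(\mu)$ for large $d$.

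All expectations include the random instance. The proof is in Appendix E.

## A Standard Facts

We write $\mathcal D(U)=\mathrm{KL}(\operatorname{Law}(U)\|\gamma)$ and $\mathcal D(U\mid V)=\mathbb E\,\mathrm{KL}(\operatorname{Law}(U\mid V)\|\gamma)$. Differential entropy is denoted by $h$.

**(F1)** Let $U\sim\nu$ and $L=\mathcal D(U)$. Then
$$\mathrm{TV}(\nu,\gamma)\le\sqrt{L/2},\qquad\int\big(\sqrt{d\nu/d\gamma}-1\big)^2d\gamma\le L,\qquad|\mathbb EU|^2\le W_2^2(\nu,\gamma)\le2L.$$
The last bound is due to Talagrand (1996). The Gaussian log-Sobolev inequality gives $\mathcal D(cU+az)\le c^2L$ for an independent $z\sim\gamma$.

**(F2)** (Brenier, 1991; McCann, 1997.) Let $\nu,\nu'$ have finite second moments, and let $\nu$ have a density. There is a convex $\Phi$ with $(\nabla\Phi)_\#\nu=\nu'$, and this coupling maximizes the expected inner product. If $\nu'$ also has a density, then $\nu=\nu'(\nabla\Phi)\det\nabla^2\Phi$ holds $\nu$-almost everywhere. Here $\nabla^2\Phi$ is the Alexandrov Hessian, which is dominated by the distributional Hessian.

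**(F3)** Gluing couplings and applying Cauchy–Schwarz gives $|\mathcal F(\nu)-\mathcal F(\nu')|\le\sqrt d\,W_2(\nu,\nu')$.

## B Omitted Proofs in Section 5

Define
$$\xi_k=a\theta_k-cz_k,\qquad R_k=X-\hat m_k(w_k),\qquad \xi'_k=bR_k+z_k'.$$
The map $(\theta_k,z_k)\mapsto(w_k,\xi_k)$ is orthogonal, and
$$\theta_k=cw_k+a\xi_k,\qquad\theta_{k+1}=cw_k+a\xi_k'.$$
The chain rule and data processing therefore give
$$\mathcal D(\theta_k)=\mathcal D(w_k)+\mathcal D(\xi_k\mid w_k),\qquad\mathcal D(\theta_{k+1})\le\mathcal D(w_k)+\mathcal D(\xi_k'\mid w_k).\tag{3}$$
The same relations hold with every term also conditioned on $X$.

**Lemma 1.** For all $k<N$, $\mathcal D(w_k)\le v^4/2$. Moreover, $\sum_{k<N}\|\mathbb E[\xi_k\mid w_k]\|\le2Nb^2$.

*Proof.* Condition on $w_k$. Let $V=b(X-m_k(w_k))$, and let $V'$ be an independent copy. Since $V$ is centered and $|\langle V,V'\rangle|\le4b^2\le1$,
$$\chi^2(\operatorname{Law}(V+z_k')\|\gamma)=\mathbb Ee^{\langle V,V'\rangle}-1\le\mathbb E\langle V,V'\rangle^2\le b^4.$$
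Shifting a centered law by $b(m_k-\hat m_k)$ adds $b^2|m_k-\hat m_k|^2/2$ to its divergence from $\gamma$. Assumption 2 then gives $\mathcal D(\xi_k'\mid w_k)\le2b^4$.

By (3) and (F1), $\mathcal D(\theta_{k+1})\le c^2\mathcal D(\theta_k)+2b^4$. Since $\mathcal D(\theta_0)=0$,
$$\mathcal D(w_k)\le\mathcal D(\theta_k)\le2b^4/a^2=2b^2\beta_0^2\le v^4/2.$$
Summing (3) gives $\sum_{k<N}\mathcal D(\xi_k\mid w_k)\le2Nb^4$. The mean bound in (F1) and Cauchy–Schwarz prove the second claim. ∎

**Proof of Theorem 1.** The divergence bound follows from Lemma 1 by convexity. By (F1), we can couple $w$ and $\hat\theta$ with $\mathbb P(w\ne\hat\theta)\le v^2$. Given $w$, draw $(x^\circ,x')$ from a $\varrho$-optimal coupling of $\operatorname{Law}(x\mid w)$ and $\hat P(\cdot\mid w)$. Set $\hat x=x'$ if $w=\hat\theta$, and otherwise draw $\hat x$ afresh from $\hat P(\cdot\mid\hat\theta)$. Since $\varrho\le1$, the claim follows. ∎

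**Proof of Proposition 1.** In the coupling above, $\|w\|\le2\sqrt d$ by (F1). Hence
$$|\mathbb E\langle w-\hat\theta,\phi(x^\circ)\rangle|\le\mathbb E|w-\hat\theta|\le3v\sqrt d.$$
Let $\vartheta=\hat\theta$ for real-valued labels and $\vartheta=\theta^*$ for preferences. In both cases,
$$\mathbb E[f^*(x^\circ)-f^*(\hat x)]=\mathbb E\langle\vartheta,\phi(x^\circ)-\phi(\hat x)\rangle\le2\sqrt{d(\epsilon_{\rm gen}+v^2)}.$$
Finally, $(w,\phi(x^\circ))$ has the law of $(w,X)$. Adding the bounds proves the claim. ∎

## C Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 3

By homogeneity, assume $B=1$. Fix any $u\in(0,1]$ with $\|\operatorname{dist}(\nabla g,\mathbb S_+)\|\le u^9$. It suffices to bound the gap by $9u\sqrt d$. Set
$$\lambda=u/\sqrt d,\qquad\tau=u^4,\qquad\eta=u^7/\sqrt d.$$

**Step 1: regularization.** Let $\tilde g=P_tg$, where $P_t$ is the Ornstein–Uhlenbeck semigroup and $t=u^2$. Expand in Hermite polynomials. The bounds $(1-e^{-jt})^2\le jt$ and $je^{-2jt}\le1/t$ give
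$$\|\tilde g-g\|\le u,\qquad\|\nabla^2\tilde g\|\le1/u.$$
Since $\nabla\tilde g=e^{-t}P_t\nabla g$ and $\mathbb S_+$ is a convex cone, Jensen's inequality gives $\|\operatorname{dist}(\nabla\tilde g,\mathbb S_+)\|\le u^9$.

Put $T(\theta)=\tilde g(\theta)+\lambda\theta$. Let $A$ be $\lambda I$ plus the projection of $\nabla\tilde g$ onto $\mathbb S_+$. Then
$$A\succeq\lambda I,\qquad\|\nabla T-A\|\le u^9.$$

Let $Y=T(\theta)+\eta Z$ for an independent $Z\sim\gamma$. It has a positive density and finite entropy, and $\|Y-g(\theta)\|\le3u$. Let $\nabla\Phi$ transport $\operatorname{Law}(Y)$ to $\gamma$, and put $\theta'=\nabla\Phi(Y)$. By (F2),
$$\mathcal F(\operatorname{Law}(Y))=\mathbb E\langle\theta',Y\rangle,\qquad\mathbb E\log\det\nabla^2\Phi(Y)=h(\gamma)-h(Y).\tag{4}$$
We will show that $\theta'$ is close to $\theta$.

**Step 2: integration by parts.** Let $S(y)=\mathbb E_Z\nabla\Phi(y+\eta Z)$. Since $\|\theta'\|<\infty$, the function $\nabla\Phi$ is square integrable under some $\mathsf N(y_0,\eta^2I)$. By Cauchy–Schwarz, $S$ is therefore finite and smooth everywhere. Its Jacobian is symmetric and satisfies
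$$H(y):=\nabla S(y)=\eta^{-1}\mathbb E_Z[\nabla\Phi(y+\eta Z)Z^\top]\succeq\mathbb E_Z\nabla^2\Phi(y+\eta Z).$$
Write $H=H(T(\theta))$. Bessel's inequality gives $\|H\|\le\sqrt d/\eta$. Concavity of $\log\det$ and (4) give $\mathbb E\log\det H\ge h(\gamma)-h(Y)$.

The map $S\circ T$ is square integrable and has an integrable Jacobian. Gaussian integration by parts yields
$$\mathbb E\langle\theta,\theta'\rangle=\mathbb E\operatorname{tr}(H\nabla T)\ge\mathbb E\operatorname{tr}(HA)-u^9\sqrt d/\eta.$$
The matrix $HA$ has nonnegative real eigenvalues, so $\operatorname{tr}(HA)\ge d+\log\det H+\log\det A$. Thus
$$\mathbb E\langle\theta,\theta'\rangle\ge d+h(\gamma)-h(Y)+\mathbb E\log\det A-du^2.\tag{5}$$

**Step 3: an upper bound on $h(Y)$.** Write $\theta=\sqrt{1-\tau^2}\,V+\tau G$, with $V,G,Z$ independent standard Gaussians. Data processing gives
$$h(Y)=h(Y\mid V)+I(Y;V)\le h(Y\mid V)+I(\theta;V)=h(Y\mid V)+d\log(1/\tau).$$
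Define
$$R=T(\theta)-\mathbb E[T(\theta)\mid V]-\tau A(V)G,\qquad\Xi=(\tau A(V))^{-1}(R+\eta Z).$$
Then $Y=\mathbb E[T(\theta)\mid V]+\tau A(V)(G+\Xi)$.

The Hermite expansion gives $\|\nabla T(\theta)-\nabla T(V)\|\le\sqrt2\,\tau\|\nabla^2\tilde g\|\le\sqrt2u^3$. The Gaussian Poincaré inequality in the variable $G$ then gives
$$\|R\|\le\tau\|\nabla T(\theta)-A(V)\|\le\tau(\sqrt2u^3+u^9).$$
Consequently
$$\|\Xi\|\le\lambda^{-1}(\sqrt2u^3+u^9+u^3)\le3.5\,u^2\sqrt d.$$

The Gaussian maximizes entropy at a given second moment, so
$$h(G+\Xi\mid V)\le h(\gamma)+d\log(1+\|\Xi\|/\sqrt d)\le h(\gamma)+3.5\,du^2.$$
Also $h(Y\mid V)=d\log\tau+\mathbb E\log\det A(V)+h(G+\Xi\mid V)$, and $V\sim\gamma$. Therefore
$$h(Y)\le h(\gamma)+\mathbb E\log\det A+3.5\,du^2.\tag{6}$$

**Step 4: conclusion.** By (5) and (6),
$$\|\theta-\theta'\|^2=2\big(d-\mathbb E\langle\theta,\theta'\rangle\big)\le9du^2.$$
Using (F3), (4), and $\|Y-g(\theta)\|\le3u$ twice, we obtain
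$$\mathcal F(g_\#\gamma)\le\mathbb E\langle\theta',Y\rangle+3u\sqrt d\le\mathbb E\langle\theta',g(\theta)\rangle+6u\sqrt d\le\mathbb E\langle\theta,g(\theta)\rangle+9u\sqrt d.\qquad∎$$

### C.2 The Labels Become Nearly Stationary

Let $\ell_{k,X}$ be the density of $w_k$ given $X$, relative to $\gamma$. Put $\beta=c\beta_0\in[\beta_0/2,\beta_0]$, so that $\beta\ge1$. Define $e_k$ and $\omega_k$ by
$$\nabla\log\ell_{k,X}(w_k)=\beta\big(X-m_k(w_k)+e_k\big),\qquad\omega_k=\|e_k\|.\tag{7}$$

**Lemma 2.** $\frac1N\sum_{k<N}\omega_k\le4\sqrt b=(v/\beta_0)^9$.

*Proof.* Let $\bar\xi_k=\mathbb E[\xi_k\mid w_k,X]$ and
$$\mathcal G_k=\mathcal D(\theta_k\mid X)-\beta_0\mathbb E\langle\theta_k,X\rangle.$$
The conditional form of (3), together with (F1), gives
$$\mathcal D(\theta_k\mid X)-\mathcal D(\theta_{k+1}\mid X)\ge\tfrac12\|\bar\xi_k\|^2-\tfrac12b^2\|R_k\|^2.$$
In particular, all these divergences are finite. We also have
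$$\beta_0\mathbb E\langle\theta_{k+1}-\theta_k,X\rangle=b\,\mathbb E\langle bR_k-\bar\xi_k,X\rangle.$$
Substitute $X=R_k+\hat m_k(w_k)$ and add the two displays:
$$\mathcal G_k-\mathcal G_{k+1}\ge\tfrac12\|\bar\xi_k-bR_k\|^2+b\,\mathbb E\langle bR_k-\bar\xi_k,\hat m_k(w_k)\rangle.$$
Conditioning on $w_k$ shows that the last term is at least $-b^3-b\|\mathbb E[\xi_k\mid w_k]\|$.

We have $\mathcal G_0=0$. By (F1), $\mathcal D(\theta_N\mid X)\ge\frac12(\mathbb E\langle\theta_N,X\rangle)^2$, so $\mathcal G_N\ge-\beta_0^2/2$. Summing over $k$ and using Lemma 1 gives
$$\frac1N\sum_{k<N}\|\bar\xi_k-bR_k\|^2\le\frac{\beta_0^2}N+6b^3\le7b^3.$$

Finally, $\xi_k=(aw_k-z_k)/c$, so Tweedie's formula gives $\bar\xi_k=(a/c)\nabla\log\ell_{k,X}(w_k)$. Hence
$$e_k=(\bar\xi_k-bR_k)/b+(m_k-\hat m_k)(w_k).$$
The average of $\omega_k$ is therefore at most $\sqrt{7b}+b\le4\sqrt b$. ∎

### C.3 Near-Stationarity Implies Near-Optimality

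**Lemma 3.** For every $k<N$,
$$\mathcal F(\mu)-\mathbb E\langle w_k,X\rangle\le\sqrt d\,\Big[\sqrt{4v^2+\omega_k}+5v+27\beta_0\,\omega_k^{1/9}\Big].$$

*Proof.* Drop the index $k$. By Lemma 1 and (F1), $\|w\|\le2\sqrt d$. The left side is thus at most $3\sqrt d$, so we may assume $\omega\le1$.

Tweedie's formula gives
$$\mathbb E\langle X,\nabla\log\ell_X(w)\rangle=\mathbb E\langle X,w-z/a\rangle=\mathbb E\langle X,w\rangle\le2\sqrt d.$$
Substituting (7), we find
$$\|X-m(w)\|^2\le2\sqrt d/\beta+\omega\le4v^2+\omega.\tag{8}$$

Let $\ell=\int\ell_X\,d\mu(X)$ and $g=m\sqrt\ell$. Because $w$ includes independent Gaussian noise, $\ell$ is positive, and both $\ell$ and $m\ell=\int X\ell_X\,d\mu(X)$ are smooth. Differentiating with (7) gives
$$\nabla g=\beta\sqrt\ell\,\Big(\operatorname{Cov}(X\mid w)+\mathbb E\big[(X-m/2)e^\top\mid w\big]\Big).$$
The covariance lies in $\mathbb S_+$ and has norm at most one. In $L^2(\gamma)$ we therefore have
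$$\|g\|\le1,\qquad\|\nabla g\|\le3\beta,\qquad\|\operatorname{dist}(\nabla g,\mathbb S_+)\|\le3\beta\omega.$$
Theorem 3 yields
$$\mathcal F(g_\#\gamma)\le\mathbb E_\gamma\langle\theta,g(\theta)\rangle+27\sqrt d\,\beta\,\omega^{1/9}.\tag{9}$$

By Lemma 1 and (F1), $\|\sqrt\ell-1\|_{L^2(\gamma)}\le v^2$ and $\mathrm{TV}(\operatorname{Law}(w),\gamma)\le v^2/2$. Comparing $X$, $m(w)$, $m(\theta)$ and $g(\theta)$ in turn, and using (8), gives
$$W_2(\mu,g_\#\gamma)\le\sqrt{4v^2+\omega}+\sqrt2\,v+v^2.$$
Moreover,
$$\big|\mathbb E_\gamma\langle\theta,g\rangle-\mathbb E\langle w,X\rangle\big|\le\mathbb E_\gamma\big[|\theta|\sqrt\ell\,|\sqrt\ell-1|\big]\le2\sqrt d\,v^2.$$
Combining these two bounds with (9) and (F3) proves the lemma. ∎

### C.4 Proof of Theorem 2

The divergence bound follows from Lemma 1. The bound in Lemma 3 is concave and increasing in $\omega_k$. Averaging it with Lemma 2 gives
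$$\mathcal F(\mu)-\mathbb E\langle w,X\rangle\le(\sqrt5+5+27)v\sqrt d\le35v\sqrt d.$$

For the last assertion, choose $\theta\sim\gamma$ with $\|\theta-w\|\le v^2$, using (F1). The potential $\psi$ is convex and $1$-Lipschitz. Let $\psi^*$ be its Legendre transform. By (F2), $\mathbb E\psi(\theta)+\mathbb E\psi^*(X)=\mathcal F(\mu)$. Hence
$$s:=\psi(\theta)+\psi^*(X)-\langle\theta,X\rangle\ge0,\qquad\mathbb Es\le35v\sqrt d+v^2\le\rho.\tag{10}$$

For an independent $Z\sim\gamma$ and $t>0$, consider the nonnegative variables
$$U_1=\psi(\theta+tZ)+\psi^*(X)-\langle\theta+tZ,X\rangle,$$
$$U_2=\psi(\theta+tZ)-\psi(\theta)-t\langle\nabla\psi(\theta),Z\rangle.$$
Since $\theta+tZ$ has the law of $\sqrt{1+t^2}\,\theta$, we have $\mathbb EU_2\le t^2\sqrt d/2$. Also $U_1-U_2-s=t\langle\nabla\psi(\theta)-X,Z\rangle$, so $\mathbb EU_1=\mathbb EU_2+\mathbb Es$. Taking absolute values in this identity gives
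$$t\sqrt{2/\pi}\;\mathbb E|\nabla\psi(\theta)-X|\le t^2\sqrt d+2\rho.$$
Choose $t^2=2\rho/\sqrt d$. ∎

## D Proofs of Theorems 5 and 6

### D.1 Proof of Theorem 5

Let $\psi$ be the potential for $\mu=\phi_\#P_x$, normalized by $\mathbb E_\gamma\psi=0$. Jensen's inequality gives $\psi^*\ge-\psi(0)\ge0$.

On the set $A_t=\{x\in\mathcal X:\psi^*(\phi(x))\le t\}$, we have $\langle\theta,\phi(x)\rangle\le\psi(\theta)+t$. Thus $P_x(A_t)<1-\alpha$ whenever $t<\mathsf{Max}_\alpha$. For $K$ independent designs, it follows that
$$\mathbb E\max_{i\le K}\psi^*(X_i)\ge(1-e^{-\alpha K})\,\mathsf{Max}_\alpha\ge\mathsf{Max}_\alpha-\sqrt d\,e^{-\alpha K}.$$

Take independent copies $(w_i,\theta_i,X_i,s_i)$ of the variables in (10), and let $I$ maximize $\langle w_i,X_i\rangle$. Comparing with the index that maximizes $\psi^*(X_i)$ gives
$$\langle\theta_I,X_I\rangle\ge\max_i\psi^*(X_i)-\max_i(-\psi(\theta_i))-\sum_i\big(s_i+2|w_i-\theta_i|\big).$$
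Gaussian concentration bounds the expectation of the second maximum by $\sqrt{2\log K}$. The sum has expectation at most $K(35v\sqrt d+3v^2)\le K\rho$.

The law of $\theta_I$ is at most $K\gamma$. By (F1), it is within $\sqrt{2\log K}$ of $\gamma$ in $W_2$. Since $|X_I|\le1$,
$$\mathsf{Opt}(Q)\ge\mathsf{Max}_\alpha-\sqrt d\,e^{-\alpha K}-2\sqrt{2\log K}-K\rho.$$
Now apply Proposition 1 and Theorem 2 to $Q$. ∎

### D.2 Proof of Theorem 6

It suffices to show $\mathcal E_1\le5d\sqrt{K/n_2}$ whenever $Q\le KP_x$.

Let $\Delta_i$ be the feature difference of the $i$th pair, so $|\Delta_i|\le2$. The negative log-posterior has Hessian
$$I+\sum_i\frac{\Delta_i\Delta_i^\top}{\kappa_i(\theta)},\qquad\kappa_i(\theta)=2+2\cosh\langle\theta,\Delta_i\rangle.$$
The Brascamp–Lieb inequality bounds the covariance of a strongly log-concave law by the expected inverse of this Hessian. After averaging over the preferences, $\theta\sim\gamma$ is independent of the $\Delta_i$, and $\mathbb E_\theta\kappa_i\le2+2e^2<17$.

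The identity
$$y^\top\Big(I+\sum_i\Delta_i\Delta_i^\top/\kappa_i\Big)^{-1}y=\min_{t\in\mathbb R^{n_2}}\Big\{\Big|y-\sum_it_i\Delta_i\Big|^2+\sum_i\kappa_it_i^2\Big\}$$
shows that the inverse is concave and nondecreasing in $(\kappa_i)$. Hence the expected posterior covariance $C$ satisfies $C\preceq\mathbb E\,\Omega^{-1}$, where $\Omega=I+\frac1{17}\sum_{i=1}^{n_2}\Delta_i\Delta_i^\top$.

Let $\Delta_0$ be another independent copy, and put $q=\Delta_0^\top\Omega^{-1}\Delta_0\le4$. The $n_2+1$ leverage scores
$$\tfrac1{17}\Delta_i^\top\big(\Omega+\tfrac1{17}\Delta_0\Delta_0^\top\big)^{-1}\Delta_i,\qquad 0\le i\le n_2,$$
are exchangeable and sum to at most $d$. The one with $i=0$ equals $q/(17+q)\ge q/21$. Thus $\mathbb Eq\le21d/n_2$.

Let $\bar\phi$ and $\Sigma$ be the mean and covariance of $\phi$ under $P_x$. Since $\Sigma\preceq\mathbb E\Delta_0\Delta_0^\top$, we get $\operatorname{tr}(\Sigma C)\le21d/n_2$.

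Let $\bar\theta$ be the posterior mean. Given the labeled data, $x^\circ$ is independent of $\theta^*$. Also $\phi(x^\circ)-\bar\phi$ lies in the range of $\Sigma$, and its expected squared $\Sigma^\dagger$-norm is at most $Kd$. By Cauchy–Schwarz,
$$\mathcal E_1=\mathbb E\langle\hat\theta-\bar\theta,\phi(x^\circ)-\bar\phi\rangle\le\sqrt{\operatorname{tr}(\Sigma C)\,Kd}\le5d\sqrt{K/n_2}.\qquad∎$$

## E Proof of Theorem 7

**The instance.** Let $d=2n$, split vectors into two blocks of length $n$, and put $(r_1,r_2)=(10,1)$. Let $\Pi$ be the law of $(r_1\zeta_1,r_2\zeta_2)/\sqrt{101}$ for independent uniform unit vectors $\zeta_i$.

Write $\cos_i(x,u)$ for the cosine between the $i$th blocks, taken to be zero if a block vanishes. Put $j(t)=-\frac12\log(1-t^2)$. For fixed $t\in(0,1)$, the spherical cap $\{\cos_i\ge t\}$ has measure $e^{-nj(t)+o(n)}$. Define
$$p_i(\lambda)=\frac{\lambda r_i}{\sqrt{1+\lambda^2r_i^2}},\qquad p_i=p_i(1),\qquad R=j(p_1)+j(p_2)=\tfrac12\log202.$$
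Let $\mu$ be uniform on $M=\lceil e^{nR}\rceil$ independent codewords $x_l\sim\Pi$.

**The optimum.** Let $t_1=\sqrt{39/40}$ and $t_2=\sqrt{4/5}$, so that $j(t_1)+j(t_2)=\frac12\log200<R$. Let $p$ be the probability that $\cos_i(x,\theta)\ge t_i$ for both $i$. By symmetry, it is the same whether $x$ or $\theta$ is held fixed.

Draw $X\sim\mu$, and draw $\theta$ from $\gamma$ conditioned on this event. The resulting law of $\theta$ has expected $\chi^2$ divergence from $\gamma$ at most $1/(Mp)=o(1)$. The conditioning does not affect the block norms. By (F1), for large $n$,
$$\mathbb E\mathcal F(\mu)\ge(10t_1+t_2-o(1))\sqrt{n/101}\ge10.768\sqrt{n/101}.\tag{11}$$

**The denoisers.** Put $\epsilon=10^{-4}$. Choose a small $\eta>0$ with $j(p_i+\epsilon)+j(p_{3-i}-2\eta)>R$ for both $i$. Choose $\lambda_0<1$ with $p_i(\lambda_0)\ge p_i-\eta$. Say that $x$ *matches* $u$ if $\cos_i(x,u)\ge p_i-2\eta$ for both $i$. Write $s=\lambda\sqrt{101n}$.

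For $\lambda\ge\lambda_0$, let $\tilde m_s(u)$ be the posterior mean restricted to codewords matching $u$, or zero if there are none. Gaussian concentration shows that $X$ matches $sX+Z$ except with probability $e^{-\Omega(n)}$, uniformly in $\lambda\ge\lambda_0$. The denoising error is at most twice the posterior mass of nonmatching codewords. Its mean square is therefore $e^{-\Omega(n)}$.

For $\lambda<\lambda_0$, let $\tilde m_s$ be the exact denoiser of $\Pi$. Let $\Pi_s$ be the density of $U=sX+Z$ under $X\sim\Pi$, and put $L(x,u)=\gamma(u-sx)/\Pi_s(u)$. Fix $R'$ with $\sum_ij(p_i(\lambda_0))<R'<R$. We claim that, uniformly in $\lambda<\lambda_0$,
$$\mathbb P\big(L(X,U)>e^{nR'}\big)=e^{-\Omega(n)}.\tag{12}$$
To see this, let $q_s$ be the centered Gaussian density with variance $1+\lambda^2r_i^2$ on block $i$. For every $\delta>0$, we have $\mathbb P(\Pi_s(U)<e^{-\delta n}q_s(U))\le e^{-\delta n}$. Moreover,
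$$\log\frac{\gamma(Z)}{q_s(U)}=n\sum_ij(p_i(\lambda))+\sum_i\frac{|U^{(i)}|^2}{2(1+\lambda^2r_i^2)}-\frac{|Z|^2}2.$$
The last two terms cancel up to $\delta n$, except with probability $e^{-\Omega(n)}$. Taking $\delta$ small proves (12).

The expected $L^1$ error of $\tilde m_s$ equals
$$\mathbb E\,\mathbb E_{u\sim\Pi_s}\Big|\frac1M\sum_lL(x_l,u)\big(x_l-\tilde m_s(u)\big)\Big|.$$
Given $u$, the summands are independent and centered. Split them at $L=e^{nR'}$ and center both parts. The second moment of the first part and the first moment of the second give the bound
$$2\sqrt{e^{nR'}/M}+4\,\mathbb P\big(L(X,U)>e^{nR'}\big)=e^{-\Omega(n)}.$$
Errors are bounded by $2$, so the first assertion of the theorem follows.

**The best codewords stay hidden.** Call $x$ *good* if $\cos_i(x,\theta)\ge p_i+\epsilon$ for some $i$. By independence of the blocks and the choice of $\eta$, there is $c_1>0$ such that
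$$\sup_u\Pi(x\text{ is good and matches }u)\le e^{-n(R+c_1)}.$$

Run the algorithm against the denoisers built with all good codewords deleted. Condition on $\theta$, the algorithm's randomness, the set of good indices, and the other codewords. The queries and output of this run are now fixed, while each good codeword has law $\Pi(\cdot\mid\text{good})$.

By a union bound, some good codeword matches a query or the output with probability at most
$$(e^{c_0d}+1)Me^{-n(R+c_1)}=o(1),$$
provided $c_0$ is small. Outside this event, the modified run and the true run coincide.

With probability $1-o(1)$, the output is within $o(1)$ of a codeword. That codeword matches the output, so it is not good. The exceptional events contribute $o(\sqrt n)$ by Cauchy–Schwarz. Hence, for large $n$,
$$\mathbb E\langle\theta,\hat x\rangle\le(10p_1+p_2+11\epsilon+o(1))\sqrt{n/101}\le10.659\sqrt{n/101}.$$
Since $10.659<0.99\times10.768$, comparison with (11) completes the proof. ∎
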